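# Isotonic Distributional Regression with Large Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic distributional regression (IDR) is known to be uniformly consistent when the number $d$ of covariates is fixed. We extend this result to dimensions that grow with the sample size $n$, and determine how fast they may grow under the two orders designed for exchangeable ensembles. On the inner cube $[\delta,1-\delta]^d$, and for regular design densities, IDR is uniformly consistent when $d=o(\log n)$, and no estimator tolerates faster growth. On nonrandom sets of probability tending to one, far larger ensembles are possible. For independent uniform members, the necessary and sufficient condition is $\log d=o((\log n)^{1/2})$ under the empirical stochastic order, and $\log d=o((\log n)^{3/4})$ under the empirical increasing convex order. Sufficiency extends to conditionally independent members. For $d\ge\log n$ we also find the worst-case mean squared error of IDR up to absolute constants.

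## 1 Introduction

Probabilistic forecasts are often built from ensembles, that is, from many exchangeable runs of a numerical model. The isotonic distributional regression (IDR) of Henzi, Ziegel and Gneiting (2021) converts such output into a predictive distribution, assuming only that larger covariates make the response stochastically larger. To compare ensembles, these authors proposed the empirical stochastic order and the empirical increasing convex order.

Their consistency theorem (Theorem 2.3 in the arXiv version) concerns covariates in $[0,1]^d$ with $d$ fixed. It states that IDR is uniformly consistent on every inner cube $[\delta,1-\delta]^d$, provided that the design is dense, its antichains have at most $n^\gamma$ elements for some $\gamma<1$, and the conditional distributions are uniformly continuous in the covariate. Their case study, however, has 50 exchangeable members, while $\log n$ is about 8. The basic quantity $n^{-1/d}$ of fixed-dimensional theory (Brightwell, 1992) is then close to one.

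Related work leaves this regime open. Rates for IDR with a real covariate are due to Mösching and Dümbgen (2020) and Madrid Padilla et al. (2025), and Bladt et al. (2026) treat censored responses. Risk bounds for multiple isotonic regression concern the componentwise order in fixed dimension (Han et al., 2019; Deng and Zhang, 2020; Han, 2021), or rely on sparsity (Gamarnik and Gaudio, 2019). For stochastic dominance and majorization in high dimension, attention has centered on whether two random points are comparable (Fried, 2019; Cunden et al., 2020; Jain et al., 2024).

We prove uniform consistency with $d=d_n$ growing, both on the inner cube and in the *bulk*, by which we mean on nonrandom sets of probability tending to one. The table summarizes the results for the uniform design. Each growth condition is necessary and sufficient. The last column is exact up to absolute constants for $d\ge\log n$, with $T=\log(2+d/\log n)$.

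| Order | Inner cube | Bulk | Worst-case mean squared error |
|---|---|---|---|
| Empirical stochastic | $d=o(\log n)$ | $\log d=o((\log n)^{1/2})$ | $\min\{1,\,T/(\log n)^{1/2}\}$ |
| Empirical increasing convex | $d=o(\log n)$ | $\log d=o((\log n)^{3/4})$ | $\min\{1,\,T^2/(\log n)^{3/2}\}$ |

As an illustration, two independent uniform ensembles are comparable in the empirical stochastic order with probability $2/(d+1)$, so one might expect $n\gg d$ to suffice. In fact no polynomial sample size does, and the requirement is $\log n\gg(\log d)^2$. The increasing convex order lowers it to $\log n\gg(\log d)^{4/3}$. Under the componentwise order, the sample typically contains no comparable pair at all once $d\ge3\log n$.

Section 2 gives two general consistency theorems. Section 3 applies them to the specific orders and establishes the converses, and Section 4 discusses limitations. All proofs are in the appendices.

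## 2 Consistency in growing dimension

### 2.1 Preliminaries

For each $n$, let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed (i.i.d.). The covariate has law $\mu$ on a Borel set $\mathcal X\subseteq\mathbb R^d$ with a Borel preorder $\preceq$. We assume throughout that $F_x(y)=\mathbb P(Y\le y\mid X=x)$ is decreasing in $x$. All of $d$, $\mu$ and $F$ may depend on $n$. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1=(1,\dots,1)$.

Let $x_{[1]}\ge\dots\ge x_{[d]}$ be the sorted components of $x$. The componentwise order, the empirical stochastic order $\preceq_{\rm st}$ and the empirical increasing convex order $\preceq_{\rm icx}$ all have the form
$$x\preceq x'\iff a_k(x)\le a_k(x')\quad(k=1,\dots,d),$$
where $a_k(x)$ equals $x_k$, $x_{[k]}$ and $k^{-1}\sum_{i\le k}x_{[i]}$, respectively. In each case $a_k(x)$ lies between $x_{[d]}$ and $x_{[1]}$, and $a_k(cx+s\mathbf 1)=c\,a_k(x)+s$ for $c>0$.

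At the sample points, the IDR estimate $\hat F_{X_i}(y)$ is the decreasing least squares fit to the indicators $1\{Y_i\le y\}$. Elsewhere, $\hat F_x(y)$ is any measurable choice between the envelopes
$$\hat F^-_x(y)=\max_{i:X_i\succeq x}\hat F_{X_i}(y),\qquad \hat F^+_x(y)=\min_{i:X_i\preceq x}\hat F_{X_i}(y),$$
with $\max\emptyset=0$ and $\min\emptyset=1$. We study the property
$$\sup_{x\in B_n,\ y\in\mathbb R}|\hat F_x(y)-F_x(y)|\to0\quad\text{in (outer) probability.}\tag{1}$$
IDR is *consistent on the inner cube* if (1) holds with $B_n=[\delta,1-\delta]^d$ for every $\delta\in(0,1/2)$. It is *consistent in the bulk* if (1) holds for some nonrandom Borel sets with $\mu(B_n)\to1$.

### 2.2 Consistency on the inner cube

Let $K(\eta)$ be the least number of cells in a Borel partition of $[0,1]^d$ such that $\|a(z)-a(z')\|\le\eta$ whenever $z$ and $z'$ share a cell.

**Theorem 2.1 (inner cube).** *Let $\mathcal X=[0,1]^d$ carry one of the three orders. Suppose that there are $H_n\ge1$ and $\eta_n>0$ with the following properties.*

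*(i) For every $r\in(0,1)$ there is $C_r$ such that, for large $n$ and all $x\in[0,1-r]^d$,*
$$\mu\{z:x\preceq z\preceq x+r\mathbf 1\}\ge e^{-C_rH_n}.$$

*(ii) If $0<\theta\le1/2$ and $\psi(z)$ is either $(1-\theta)z$ or $(1-\theta)z+\theta\mathbf 1$, then for all Borel sets $B\subseteq\mathcal X$,*
$$e^{-\theta H_n}\mu(B)\le\mu(\psi(B))\le e^{\theta H_n}\mu(B).$$

*(iii) $\eta_nH_n\to0$ and $H_n^{-1}\log(n/K(\eta_n))\to\infty$.*

*Suppose also that*

*(iv) $\sup\{|F_x(y)-F_{x'}(y)|:\|x-x'\|\le r,\ y\in\mathbb R\}\to0$ as $r\to0$, uniformly in $n$.*

*Then IDR is consistent on the inner cube.*

Condition (iv) and the conclusion are those of Henzi et al. (2021). Condition (i) lets the mass of a neighborhood vanish as $n$ grows. Condition (ii) replaces the antichain assumption, and constrains only the overall level and scale of the ensemble. The gain lies in (iii): the resolution $\eta_n$ has to beat the *logarithm* of the mass of a neighborhood, rather than the mass itself.

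The proof contradicts optimality by a local perturbation, as is common for shape-constrained estimators (Schmidt-Hieber and Zamolodtchikov, 2024; Peng, 2026). We iterate the perturbation, in the manner of density estimates for minimal surfaces.

### 2.3 Consistency in the bulk

With independent random signs $\sigma_i$ and $X_1,\dots,X_m$ i.i.d. from $\mu$, define
$$R_m=\frac1m\,\mathbb E\max_U\sum_{i\le m:\,X_i\in U}\sigma_i,$$
where $U$ ranges over the upper sets. Let $w_m$ be the expected size of the largest antichain among these points, divided by $m$.

**Theorem 2.2 (bulk).** *The following statements hold for any Borel preorder.*

*(a) We have $w_n/2\le R_n\le2\sqrt{w_n}$, and for every $y$,*
$$\mathbb E(\hat F_{X_1}(y)-F_{X_1}(y))^2\le R_n,\qquad \mathbb E(\hat F_X(y)-F_X(y))^2\le8R_n.$$

*(b) IDR is consistent in the bulk if $R_n+R_{\lceil n^{1/3}\rceil}\to0$ and*

> *(v) for every $\kappa>0$ there is $M(\kappa)$, independent of $n$, such that for each $n$ some $M(\kappa)$ distribution functions approximate all the $F_x$ to within $\kappa$ in supremum norm.*

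*(c) If $Y$ is Bernoulli$(1/2)$ and independent of $X$, then consistency in the bulk implies $R_n\to0$.*

Part (a) uses standard arguments; compare Han (2021). Part (b) upgrades mean square convergence to uniform convergence. Condition (v) requires no continuity in $x$. It holds if the response takes values in a fixed finite set, or has uniformly bounded conditional densities on a fixed bounded interval. For fixed $d$ it follows from (iv).

## 3 Partial orders

### 3.1 Growth conditions for the inner cube

**Corollary 3.1.** *Let $\mu$ have a density on $[0,1]^d$ whose logarithm is $\lambda d$-Lipschitz with respect to $\|\cdot\|$, where $\lambda$ is fixed.*

*(a) Under $\preceq_{\rm st}$ or $\preceq_{\rm icx}$, if $d=o(\log n)$ and (iv) holds, then IDR is consistent on the inner cube. Under the componentwise order, the same is true if $n^{1/d}/d\to\infty$.*

*(b) If $d\ne o(\log n)$, then under each of the three orders no estimator is consistent on the inner cube for all isotonic models satisfying (iv).*

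This covers every mixture of i.i.d. ensembles whose members have $\lambda$-Lipschitz log-densities on $[0,1]$. The obstruction in (b) is that parts of the cube contain no data. Under designs that populate the cube better, Theorem 2.1 reaches much further.

**Example 3.2 (clustered ensembles).** Let $d\to\infty$. Draw $q$ uniformly from $\{1,\dots,\lceil\log d\rceil\}$, and draw $q$ independent uniform values. Repeat these values with multiplicities that are uniform among the nonnegative integer $q$-tuples with sum $d$, and list the result in random order. Under $\preceq_{\rm st}$ or $\preceq_{\rm icx}$, and under (iv), IDR is consistent on the inner cube whenever $\log d=o((\log n)^{1/2})$.

### 3.2 Rates and thresholds for the empirical orders

Set $\beta=1/2$ for $\preceq_{\rm st}$ and $\beta=3/2$ for $\preceq_{\rm icx}$. For $n\ge3$ let
$$L=\log n,\qquad T=\log(2+d/L),\qquad \rho(n,d)=\min\{1,\ T^{\beta+1/2}L^{-\beta}\}.$$
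Let $\mathcal R_n$ be the supremum of $\mathbb E(\hat F_X(y)-F_X(y))^2$ over all $y$ and all isotonic $F$, for the midpoint rule $\hat F=(\hat F^-+\hat F^+)/2$.

**Theorem 3.3 (exact rates).** *Let $\mu$ be uniform on $(0,1)^d$, with the order $\preceq_{\rm st}$ or $\preceq_{\rm icx}$. There are absolute constants $c,C,n_0>0$ such that each of $w_n$, $R_n$ and $\mathcal R_n$ is*

*(a) at most $C\rho(n,d)$, for all $n\ge3$ and $d\ge1$;*

*(b) at least $c\rho(n,d)$, for all $n\ge n_0$ and $d\ge\log n$.*

For $d\ge\log n$ the largest antichain therefore has expected size at least of order $n/(\log n)^{3/2}$. This exceeds every power $n^\gamma$ with $\gamma<1$, and yet IDR can be uniformly consistent.

The exponents have a simple origin. The order statistics fluctuate like a random walk on about $T$ dyadic scales, and their partial sums like an integrated random walk. A sample of size $n$ can resolve about $L/T$ bits per scale, which gives precision $(L/T)^{-\beta}$. Errors on different scales add in quadrature. The values of $\beta$ are those familiar from small ball probabilities and metric entropy for Brownian motion and its integral (Kuelbs and Li, 1993; Khoshnevisan and Shi, 1998).

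In practice, the members are dependent through a common state. Call $\mu$ an *ensemble design* if, given a random element $G$ of a family $\mathcal G$, the members are i.i.d. with law $G$. We require that, for some fixed $\lambda$ and $p$ and every $\tau\in(0,1)$, the family is covered by at most $(\lambda/\tau)^p$ total variation balls of radius $\tau$ centered in $\mathcal G$. The distribution of $G$ is arbitrary and may depend on $n$.

**Theorem 3.4 (sharp thresholds).** *Let $\mu$ be an ensemble design, with the order $\preceq_{\rm st}$ or $\preceq_{\rm icx}$. In the latter case, assume that each $G\in\mathcal G$ has a convex quantile function. Then $R_n\le C_{\lambda,p}\,\rho(n,d)$. Consequently, under (v), IDR is consistent in the bulk if*
$$\log d=o\big((\log n)^{1/2}\big)\ \text{ for }\preceq_{\rm st},\qquad \log d=o\big((\log n)^{3/4}\big)\ \text{ for }\preceq_{\rm icx}.\tag{2}$$
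*Conversely, let the members be independent and uniform, and let $Y$ be Bernoulli$(1/2)$ and independent of $X$. Then (2) is necessary for consistency in the bulk, whatever the interpolation rule.*

The covering condition holds for Gaussian, gamma and censored Gaussian families with compact parameter sets. The quantile function is convex when $G$ consists of a possible atom at zero and a nonincreasing density on $(0,\infty)$, a common shape for precipitation.

## 4 Discussion

Henzi et al. (2021) argued informally that the empirical stochastic order escapes the degeneracy of the componentwise order as members are added. Theorem 3.4 shows how far this is true. The ensemble size may exceed every power of $\log n$, but with independent members consistency is lost once $\log d$ reaches the order $\sqrt{\log n}$. The increasing convex order postpones the breakdown further.

Some limitations remain. The sets $B_n$ in Theorem 2.2 depend on the model and are not explicit. We have not shown that the componentwise condition in Corollary 3.1 is necessary. Unlike Corollary 3.1(b), the converses in Section 3.2 concern IDR and not all estimators. They are proved for independent members, and particular dependent designs may be more favorable. Finally, our constants are too crude for numerical guarantees at the sample sizes of weather forecasting.

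## References

Bladt, M., Henzi, A., van den Heuvel, B. and Ziegel, J. (2026). Survival isotonic distributional regression. arXiv:2608.02914.

Brightwell, G. (1992). Random $k$-dimensional orders: width and number of linear extensions. *Order* 9, 333–342.

Cunden, F. D., Facchi, P., Florio, G. and Gramegna, G. (2020). Generic aspects of the resource theory of quantum coherence. arXiv:2010.06533.

Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. *Ann. Statist.* 48, 3672–3698.

Fried, S. (2019). The probability that two random points on the $n$-probability simplex are comparable with respect to the first order stochastic dominance and the monotone likelihood ratio partial orders. arXiv:1910.01752.

Gamarnik, D. and Gaudio, J. (2019). Sparse high-dimensional isotonic regression. arXiv:1907.01715.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* 49, 2642–2671.

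Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47, 2440–2471.

Harms, N. and Yoshida, Y. (2020). Downsampling for testing and learning in product distributions. arXiv:2007.07449.

Henzi, A., Ziegel, J. F. and Gneiting, T. (2021). Isotonic distributional regression. *J. R. Statist. Soc. B* 83, 963–993. arXiv:1909.03725.

Jain, V., Kwan, M. and Michelen, M. (2024). Entangled states are typically incomparable. arXiv:2406.03335.

Khoshnevisan, D. and Shi, Z. (1998). Chung's law for integrated Brownian motion. *Trans. Amer. Math. Soc.* 350, 4253–4264.

Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116, 133–157.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

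Madrid Padilla, C. M., Madrid Padilla, O. H. and Chatterjee, S. (2025). Risk bounds for distributional regression. arXiv:2505.09075.

Mösching, A. and Dümbgen, L. (2020). Monotone least squares and isotonic quantiles. *Electron. J. Stat.* 14, 24–49.

Peng, J. (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* Wiley.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30, 1845–1877.

## A Proofs for Sections 2.2 and 3.1

We use three standard facts about the isotonic regression $\hat z$ of $z\in\mathbb R^n$ (Robertson et al., 1988, Chapter 1).

- **(F1)** The set $\{i:\hat z_i>t\}$ maximizes $\sum_{i\in U}(z_i-t)$ over upper sets $U$. Hence the sum of $z_i-t$ over its intersection with any lower set is nonnegative.
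- **(F2)** The map $z\mapsto\hat z$ preserves componentwise inequalities and the sum of the components.
- **(F3)** For every upper set $U$, $\sum_{i\in U}z_i\le\sum_{i\in U}\hat z_i$.

Given a threshold $y$, we write $Z=1\{Y>y\}$ and $f(x)=1-F_x(y)$. By $\hat f$ we denote either of the isotonic functions $1-\hat F^\pm_x(y)$. It suffices to prove the upper bounds for these two. The empirical measure is $\mathbb P_n$.

**Proof of Theorem 2.1.** Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. Choose $r\le\delta/6$ so that the supremum in (iv) at distance $3r$ is at most $\epsilon/2$. Write $H=H_n$, $\eta=\eta_n$ and $\theta=2\eta/\delta$. Take a partition with $K=K(\eta)$ cells $C_j$, and set
$$\Delta=\sum_j\sup_{y\ge-\infty}\big|(\mathbb P_n-\mathbb P)(X\in C_j,\ Y>y)\big|.$$
Conditioning on the cell counts and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\mathbb E\Delta\le C\sum_j\sqrt{\mu(C_j)/n}\le C\sqrt{K/n}.$$
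By (iii), with probability tending to one,
$$\Delta\le(K/n)^{1/4}=o(e^{-C_rH}).\tag{3}$$
We show that, for large $n$, (3) rules out any error larger than $\epsilon$ on $[\delta,1-\delta]^d$.

Suppose that $\hat f(x)>t:=f(x)+\epsilon$ for some $x$ in this cube and some threshold. For $r\le s\le3r$ define
$$D_s=\{z\in\mathcal X:\hat f(z)>t,\ z\preceq x+s\mathbf 1\},\qquad V(s)=\mu(D_s).$$
Then $f\le t-\epsilon/2$ on $D_s$, and $V(r)\ge e^{-C_rH}$ by (i).

Fix $s\in[r+2\theta,3r-2\theta]$. Let $D^-$ be the union of the cells contained in $D_s$, and $D^+$ the union of the cells that meet $D_s$. By (F1),
$$0\le\mathbb P_n[(Z-t)1_{D_s}]\le\mathbb P_n[(Z-t)1_{D^-}]+\mathbb P_n(D^+\setminus D^-)\le\mu(D^+)-\Big(1+\frac\epsilon2\Big)\mu(D^-)+2\Delta.\tag{4}$$

Let $\psi(z)=(1-\theta)z+\theta\mathbf 1$. Each $z\in D^+$ has $a_k(z)\le a_k(x)+s+\eta\le1-\delta/2$, and therefore
$$a_k(z)+\eta\le a_k(\psi(z))\le a_k(z)+\theta\qquad(k=1,\dots,d).\tag{5}$$
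Thus $\psi(z)$ dominates every point in the cell of $z$, including a point of $D_s$. As $\eta\le\theta$, it follows that $\psi(D^+)\subseteq D_{s+2\theta}$.

Next let $z\in D_{s-2\theta}$. By (5), every $z'$ in the cell of $\psi(z)$ satisfies $z\preceq z'\preceq x+s\mathbf 1$. Hence $\psi(D_{s-2\theta})\subseteq D^-$.

The two inclusions, together with (ii) and (4), yield
$$V(s+2\theta)\ge e^{-2\theta H}(1+\epsilon/2)V(s-2\theta)-2\Delta\ge(1+\epsilon/4)V(s-2\theta).$$
The last step holds for large $n$, by (3) and because $\theta H\to0$. Iterating,
$$1\ge V(3r)\ge e^{-C_rH}(1+\epsilon/4)^{\lfloor r/(2\theta)\rfloor}.$$
The right-hand side tends to infinity by (iii). This is a contradiction for all $n$ beyond a bound that does not depend on $x$ or $y$.

The case $\hat f(x)<t:=f(x)-\epsilon$ is symmetric. Use $D_s=\{z:\hat f(z)<t,\ z\succeq x-s\mathbf 1\}$ and $\psi(z)=(1-\theta)z$. Now $a_k(z)\ge\delta/2$ on $D^+$, so (5) becomes $a_k(z)-\theta\le a_k(\psi(z))\le a_k(z)-\eta$. ∎

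**Proof of Corollary 3.1.** The density lies between $e^{-\lambda d}$ and $e^{\lambda d}$. Hence (i) holds with $H_n=(\lambda+2)d$, and so does (ii), by a change of variables.

Divide $[0,1]$ into $m$ equal bins. For the componentwise order, $K(1/m)\le m^d$. For the empirical orders it suffices to record the bin counts, so
$$K(1/m)\le\binom{m+d-1}{d}\le\min\{(e(1+m/d))^d,\ (d+1)^m\}.\tag{6}$$
Under the growth conditions in (a), condition (iii) holds with $\eta_n=1/(dk_n)$, where the integers $k_n$ tend to infinity slowly enough.

For (b), suppose that $d\ge c\log n$ along a subsequence. The mean $\bar x$ of the components is isotonic for all three orders. The volume formula for a simplex gives, for a small fixed $\delta$,
$$\mu\{\bar x\ge1-2\delta\}\le e^{\lambda d}(2\delta d)^d/d!\le(2e^{\lambda+1}\delta)^d\le n^{-2}.$$
Compare the model $Y=0$ with the Bernoulli model that has success probability $\min\{1,(\bar x-1+2\delta)_+/\delta\}$. Both satisfy (iv), and their samples can be coupled to agree with probability at least $1-1/n$. Their conditional distribution functions differ by one at $x=(1-\delta)\mathbf 1$. ∎

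**Proof for Example 3.2.** Take $H_n=2\lceil\log d\rceil$. Given its pattern of ties, $X$ is uniform on a cube of dimension at most $\lceil\log d\rceil$. The maps $\psi$ preserve this pattern, which proves (ii).

For (i), use $m=\lceil2/r\rceil$ bins, and assign to each $k$ a bin contained in $[x_k,x_k+r]$. Consider the event that $q=m$ and that, for every $j$, the $j$th value lies in bin $j$ and has multiplicity equal to the number of indices assigned to that bin. For large $d$ its probability is at least $[\lceil\log d\rceil m^m(d+1)^m]^{-1}$, and it implies $x\preceq X\preceq x+r\mathbf 1$.

Finally, (6) gives (iii) with $1/\eta_n=\lfloor\log n/(2\log(d+1))\rfloor$. ∎

## B Proofs for Section 2.3

**Proof of Theorem 2.2(a).** Choose a largest antichain, and let $U$ be the upper set generated by those of its points that have $\sigma_i=1$. The other signs are independent of $U$, so $R_n\ge w_n/2$. Conversely, if this antichain has $w$ elements, Dilworth's theorem splits the sample into $w$ chains of sizes $n_j$. Doob's inequality bounds the conditional expectation of the maximum by $\sum_j2\sqrt{n_j}\le2\sqrt{nw}$. Thus $R_n\le2\sqrt{w_n}$.

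On the sample, an isotonic function $g$ with values in $[0,1]$ is a convex combination of indicators of upper sets. Therefore $\mathbb E\sup_g\sum_i\sigma_ig(X_i)=nR_n$. The projection inequality gives
$$\mathbb P_n(\hat f-f)^2\le\mathbb P_n[(Z-f)(\hat f-f)].$$
Let $Z_i'$ be conditionally independent copies of the $Z_i$ given the covariates. By symmetrization, the expectation of the right-hand side is at most
$$\frac1n\,\mathbb E\sup_g\sum_i\sigma_i|Z_i-Z_i'|\,g(X_i)\le R_n.$$

For a new covariate, note that $\hat f$ minimizes the empirical squared loss over all such $g$. Symmetrization and the contraction principle bound its expected excess risk:
$$\mathbb E(\hat f(X)-f(X))^2\le\frac2n\,\mathbb E\sup_g\sum_i\sigma_i(g(X_i)-Z_i)^2\le4R_n.$$
Adding the bounds for the two envelopes gives $8R_n$. ∎

**Proof of Theorem 2.2(b).** We first record a stability property. By (F2), changing one response within $[0,1]$ changes the fitted vector by at most one in $\ell_1$ norm. Deleting observation $i$ has the same effect on the other fitted values as replacing $Z_i$ by the value at $X_i$ of an isotonic extension of the reduced fit. Hence replacing one pair $(X_i,Z_i)$ changes the other fitted values by at most two in $\ell_1$ norm.

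*A single threshold.* Fix $\kappa=1/J$ with an integer $J\ge2$, and put $m=\lceil n^{1/3}\rceil$. Let
$$\mathrm{err}(x)=\mathbb E\big(|\hat f(X_1)-f(X_1)|\ \big|\ X_1=x\big).$$
By (a), $\mu\{\mathrm{err}>\kappa\}\le\sqrt{R_n}/\kappa$. Divide $\{\mathrm{err}\le\kappa\}$ into $J$ Borel strata, on each of which $f$ varies by at most $\kappa$. For these, or any other $J$ disjoint Borel sets,
$$\mathbb P(X_1\text{ lies in a stratum that contains no }X_i\succeq X_1\text{ with }2\le i\le m)\le Jw_m.\tag{7}$$
Indeed, the points among $X_1,\dots,X_m$ that are dominated by no other point in their stratum form at most $J$ antichains, and (7) follows by exchangeability.

For $x$ in a stratum, let $A(x)$ be the set of all $z\succeq x$ in that stratum. Let $E$ be the set of those $x$ with $\mu(A(x))>1/m$. Since $(1-1/m)^{m-1}\ge1/e$, inequality (7) gives
$$\mu(\{\mathrm{err}\le\kappa\}\setminus E)\le eJw_m.$$
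Now apply (7) to the strata intersected with $E$. By Fubini's theorem there are fewer than $m$ nonrandom points $x_j\in E$ with the following property: the set $B$ of all $x\in E$ that lie below some $x_j$ in their own stratum satisfies $\mu(E\setminus B)\le Jw_m$. Altogether,
$$\mu(\mathcal X\setminus B)\le(\sqrt{R_n}+4w_m)/\kappa\to0.$$

For each $j$ consider
$$\Sigma_j=\sum_{i=1}^n1\{X_i\in A(x_j)\}\big(2\kappa-|\hat f(X_i)-f(X_i)|\big).$$
Its expectation is at least $\kappa n/m$. By the stability property, replacing one observation changes it by at most three. McDiarmid's inequality shows that
$$\mathbb P(\Sigma_j\le0\text{ for some }j)\le m\exp\big(-2\kappa^2n/(9m^2)\big)\to0.$$
Outside this event, every $A(x_j)$ contains a sample point with error below $2\kappa$. Each $x\in B$ then lies below such a point $X_i$ in its own stratum, so
$$\hat f(x)\le\hat f(X_i)\le f(X_i)+2\kappa\le f(x)+3\kappa.$$
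Reversing the order gives the corresponding lower bound. All these estimates are uniform in $y$. They apply equally to $Z=1\{Y\ge y\}$, which corresponds to left limits in $y$.

*All thresholds.* Pool the quantiles at levels $\kappa,2\kappa,\dots,1-\kappa$ of the distribution functions in (v). This gives at most $M(\kappa)/\kappa$ points $y_l$. After adding $\pm\infty$, they satisfy $F_x(y_{l+1}-)-F_x(y_l)\le3\kappa$ for all $x$.

Intersect the sets $B$ for all these thresholds, their left limits and both directions. The intersection is nonrandom and has measure tending to one. The envelopes are increasing in $y$, so with probability tending to one the error on the intersection is at most $6\kappa$ for all $y$. Letting $\kappa$ tend to zero slowly proves (1). ∎

**Proof of Theorem 2.2(c).** Take $y=0$ and $\sigma_i=2Y_i-1$. By (F3),
$$R_n\le2\,\mathbb E|\hat f(X_1)-1/2|.$$
Consistency in the bulk makes the right-hand side tend to zero. ∎

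## C Proofs for Section 3.2

Here $c$ and $C$ are positive absolute constants that may change from line to line. Put $N=d+1$. Let $\nu=0$ for $\preceq_{\rm st}$ and $\nu=1$ for $\preceq_{\rm icx}$, so that $\beta=\nu+1/2$. For a sequence $v$, write $v^{(0)}_k=v_k$ and $v^{(1)}_k=\sum_{i\le k}v_i$. With $u_k=1-x_{[k]}$,
$$x\preceq x'\iff u^{(\nu)}_k\ge u'^{(\nu)}_k\quad(k=1,\dots,d).\tag{8}$$
Let $\xi_1,\dots,\xi_N$ be independent standard exponential variables with partial sums $S_k$. Under the uniform design, $(u_k)_{k\le d}$ has the law of $(S_k/S_N)_{k\le d}$, and the latter vector is independent of $S_N$. Cunden et al. (2020) and Jain et al. (2024) use related exponential representations to connect majorization with integrated random walks.

### C.1 Upper bounds

A set *cuts* a cell if the cell meets both the set and its complement. Counting the cubes of a grid that are cut by a monotone set is a familiar device (Gamarnik and Gaudio, 2019; Harms and Yoshida, 2020). We shall replace the cubes by cells adapted to the order statistics.

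**Lemma C.1.** *Let $X=\Phi(\Xi)$, and let the range of $\Xi$ be partitioned into $K$ cells. Suppose that, for every Borel upper set $U$, the cells cut by $\Phi^{-1}(U)$ have total probability at most $\alpha$. Then $R_n\le\alpha+2\sqrt{K/n}$.*

*Proof.* Let cell $C_j$ have probability $\pi_j$ and contain $n_j$ of the $\Xi_i$. It suffices to consider upper sets generated by sample points, which are Borel. For these,
$$\sum_{i:X_i\in U}\sigma_i\le\sum_j\Big|\sum_{i:\Xi_i\in C_j}\sigma_i\Big|+n\alpha+\sum_j|n_j-n\pi_j|.$$
Each of the two sums over $j$ has expectation at most $\sum_j\sqrt{n\pi_j}\le\sqrt{nK}$. ∎

**Lemma C.2.** *Let $\ell\ge1$ be an integer and $J=\lceil\log_2(2+N/\ell)\rceil$. There are at most $e^{C\ell J}$ disjoint Borel subsets of $(0,\infty)^N$ whose union contains $\xi$ with probability at least $1-C\ell^{-2}$, and which have the following property. For $\xi,\xi'$ in the same subset, $k\le N$ and $\nu\in\{0,1\}$,*
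$$|S^{(\nu)}_k-S'^{(\nu)}_k|\le C\ell^{-\beta}(k\vee\ell)^{-1/2}S^{(\nu)}_k,\qquad \frac{S_k}{S_N}\le\frac{4(k\vee\ell)}N.\tag{9}$$

*Proof.* Let $W$ interpolate $S_k-k$ linearly on $[0,N]$ and be constant afterwards. Put $I(t)=\int_0^tW$, so that
$$S^{(1)}_k=I(k)+W(k)/2+k(k+1)/2.$$
Cut $[0,\ell]$ into $\ell$ blocks of length one. For $0\le j<J$, cut $[\ell2^j,\ell2^{j+1}]$ into $\ell$ blocks of length $2^j$. These $M=\ell(J+1)$ blocks cover $[0,N]$ and have nondecreasing lengths.

For a block $[t_0,t_0+b]$, let $\Gamma$ be the Hölder constant of order $1/4$ of $t\mapsto b^{-1/2}W(t_0+bt)$ on $[0,1]$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|W(t)-W(s)|^p\le C_p|t-s|^{p/2}$ for $p\ge2$. By Kolmogorov's continuity criterion, every moment of $\Gamma$ is bounded uniformly over the blocks.

Divide the block into $q=\lfloor\Gamma^4\rfloor+1$ equal steps. On each step $W$ varies by at most $b^{1/2}$. The numbers $q$ are independent across blocks, so a fourth moment bound shows that their sum is at most $CM$ with probability at least $1-CM^{-2}$. We restrict attention to this event, which leaves at most $2^{CM}$ possible vectors of step numbers.

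Record this vector. At the end $t$ of each step, also record $\lfloor W(t)/b^{1/2}\rfloor$ and $\lfloor I(t)/b^{3/2}\rfloor$. For any time $t$ in a step, the preceding record confines $W(t)$ to an interval of length $3b^{1/2}$, and hence $I(t)$ to an interval of length $4b^{3/2}$. There are therefore at most 20 possibilities per step.

For $k\le\ell$, record in addition $\lfloor W(k)/p_k\rfloor$ and $\lfloor I(k)/p_k\rfloor$, where $p_k=(k/\ell)^4$. The integer parts of $W(k)$ and $I(k)$ are already known, so this multiplies the number of possibilities by at most $\prod_{k\le\ell}(3/p_k)^2\le(9e^8)^\ell$.

In total there are at most $e^{C\ell J}$ records. Two sequences with the same record satisfy
$$|S^{(\nu)}_k-S'^{(\nu)}_k|\le\begin{cases}2(k/\ell)^4,&k\le\ell,\\ 6(k/\ell)^\beta,&k>\ell,\end{cases}\tag{10}$$
because a block containing $k>\ell$ has length at most $k/\ell$.

Finally, discard all sequences that violate
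$$S_k\ge k^3/(8\ell^2)\quad(k\le\ell\wedge N),\qquad k/2\le S_k\le2k\quad(\ell\le k\le N).$$
Since $\mathbb P(S_k\le t)\le(et/k)^k$, the first condition fails with probability at most $\ell^{-2}\sum_kk^2(e/8)^k$. The second fails with probability at most $Ce^{-c\ell}$.

The remaining sequences satisfy the second inequality in (9). They also satisfy $S^{(\nu)}_k\ge ck^{3+\nu}/\ell^2$ for $k\le\ell$, and $S^{(\nu)}_k\ge ck^{1+\nu}$ for $k>\ell$. With (10), this gives the first inequality in (9). ∎

**Proposition C.3.** *With $\ell$ and $J$ as in Lemma C.2, there is a Borel partition of $(0,1)^d$ into at most $e^{C\ell J}$ cells such that the cells cut by any Borel upper set have total volume at most $C\sqrt J\,\ell^{-\beta}$.*

*Proof.* We may assume that $\sqrt J\ell^{-\beta}$ is smaller than a suitable absolute constant, since otherwise one cell suffices.

If $d\le\sqrt\ell$, use half-open cubes of side $\ell^{-3}$. There are at most $e^{3\ell}$ of them. An upper set is also an upper set for the componentwise order, so it cuts at most one cube on each diagonal in direction $\mathbf 1$. The cut volume is thus at most $d\ell^{-3}\le\ell^{-2}$.

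Let $d>\sqrt\ell$. Apply Lemma C.2 to $\xi$ and to its reversal, and intersect the resulting subsets. As $\xi/S_N$ is independent of $S_N$, there is a constant $s>0$ such that
$$s\,(u_1,\ u_2-u_1,\ \dots,\ 1-u_d)$$
belongs to one of these intersections with probability at least $1-C\ell^{-2}$. Their preimages are our cells. All remaining points go into one exceptional cell. We also move there all points for which fewer than $d/8$ of the $u_i$ lie in $[1/4,1/2]$. The exceptional cell has volume at most $C\ell^{-2}+e^{-d/32}\le C\ell^{-2}$.

Define on $[0,1]$
$$g(t)=\frac t{\sqrt{(Nt)\vee\ell}},\qquad h(t)=\min\{g(t),g(1-t)\}.$$
The function $g$ is increasing and concave, with $g(0)=0$. Let $x,x'$ share a nonexceptional cell. The second inequality in (9) gives $(k\vee\ell)^{-1/2}u_i\le2g(u_i)$ for $i\le k$. The first then gives
$$|u_k-u_k'|\le C\ell^{-1/2}g(u_k),\qquad \Big|\sum_{i\le k}(u_i-u_i')\Big|\le C\ell^{-3/2}\sum_{i\le k}g(u_i).$$

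In both bounds $g$ can be replaced by $h$. For the first, use the reversed sequence. For the second, nothing changes if $u_k\le1/2$, and otherwise
$$\sum_{i\le k}h(u_i)\ge\frac d8\,g(1/4)\ge\frac d{32}\,g(1)\ge\frac1{32}\sum_{i\le k}g(u_i).$$
Set $\varphi_\pm(t)=t\pm\varepsilon h(t)$ with $\varepsilon=C\ell^{-\beta}$. We have $|h'|\le1$, and by our initial reduction $\varepsilon\sqrt J\le1/2$. So $\varphi_\pm$ are increasing bijections of $(0,1)$. Applying them to each component, we obtain from (8) and the symmetry of $h$ that
$$\varphi_-(x)\preceq x'\preceq\varphi_+(x).\tag{11}$$

For uniform $X$, the components of $\varphi_\pm^{-1}(X)$ are independent with density $1\pm\varepsilon h'$. Moreover,
$$d\int_0^1h'^2\le2N\int_0^1g'^2\le2+\tfrac12\log(1\vee N/\ell)\le CJ.$$
The chi-squared divergence of the law of $\varphi_\pm^{-1}(X)$ from that of $X$ is thus $(1+\varepsilon^2\int h'^2)^d-1\le C\varepsilon^2J$. Bijections preserve total variation distance, so the laws of $\varphi_\pm(X)$ are within $C\varepsilon\sqrt J$ of the law of $X$.

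If an upper set $U$ cuts the nonexceptional cell of $x$, then (11) implies $\varphi_+(x)\in U$ and $\varphi_-(x)\notin U$. Since $\varphi_-\le\varphi_+$, the volume of such points is at most
$$\mathbb P(\varphi_+(X)\in U)-\mathbb P(\varphi_-(X)\in U)\le C\varepsilon\sqrt J.$$
Adding the exceptional cell completes the proof. ∎

**Proof of Theorem 3.3(a).** Take $\ell=\lfloor c_1L/T\rfloor$ with a small absolute constant $c_1$. If $\ell=0$, then $\rho(n,d)\ge c$, and we use a single cell. Otherwise $J\le CT\log(1/c_1)$, and we can fix $c_1$ so that $C\ell J\le L/2$ in Proposition C.3. In both cases we obtain
$$\text{a partition into at most }\sqrt n\text{ cells, with cut volume at most }C\rho(n,d).\tag{12}$$
Lemma C.1 gives $R_n\le C\rho(n,d)+2n^{-1/4}\le C\rho(n,d)$. The bounds on $w_n$ and $\mathcal R_n$ follow from Theorem 2.2(a). ∎

### C.2 Lower bounds

**Proposition C.4.** *If $L\ge48$ and $d\ge L$, there are an isotonic function $Q$ and an interval $\mathcal I$ such that $\mathcal A=\{x:Q(x)\in\mathcal I\}$ satisfies, for independent uniform $X$ and $X'$,*
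$$\mu(\mathcal A)\ge c\rho(n,d),\qquad \mathbb P(X,X'\in\mathcal A\text{ and }X,X'\text{ are comparable})\le Cn^{-2}.$$

*Proof.* This time let
$$\ell=\lceil L/(48T)\rceil,\qquad J=\lceil T/2\rceil,\qquad M=\ell J,\qquad m=3\ell2^J.$$
Then $M\ge L/96$. Also $\ell\le L/24$ and $2^J\le2\sqrt{2+d/L}\le4d/L$, so $m\le d/2$. Put $V_k=Nu_k$ and
$$Q(x)=-\sum_{3\ell<k\le m}k^{-\beta-1}V^{(\nu)}_k,$$
which is isotonic by (8).

*The volume of $\mathcal A$.* For $i\le j$ we have $\operatorname{Cov}(V_i,V_j)=i(N-j)/(N+1)\le i$. Hence $\operatorname{Cov}(V^{(\nu)}_k,V^{(\nu)}_l)\le k^{\nu+1}l^\nu$ for $k\le l$, and
$$\operatorname{Var}Q(X)\le2\sum_{3\ell<k\le m}k^{-1/2}\sum_{l\ge k}l^{-3/2}\le6J.$$
Let $\omega=c_0J\ell^{-\beta}$, where the absolute constant $c_0$ is fixed below. By Chebyshev's inequality and the pigeonhole principle, some interval $\mathcal I$ of length $\omega$ has
$$\mu(\mathcal A)\ge c\min\{1,\sqrt J\,\ell^{-\beta}\}\ge c\rho(n,d).$$
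The last step holds because either $\ell=1$ or $\ell\le L/(24T)$.

*Comparable pairs.* If $X,X'\in\mathcal A$ are comparable, the differences in (8) all have the same sign. Therefore
$$\sum_{3\ell<k\le m}k^{-\beta-1}|D_k|\le\omega,\qquad D_k=V^{(\nu)}_k-V'^{(\nu)}_k.\tag{13}$$
The vector $(V_1,\dots,V_m)$ has the law of $(S_1,\dots,S_m)$ given $S_N=N$. Its density relative to the unconditional law is $\gamma_{N-m}(N-S_m)/\gamma_N(N)$, where $\gamma_k$ is the density of $S_k$. Since $m\le N/2$, Stirling's formula bounds this ratio by $C$. At the cost of a constant factor in probability, we may thus replace $V,V'$ in (13) by independent walks $S,S'$. The differences $\zeta_i=\xi_i-\xi_i'$ are independent Laplace variables with variance two.

For each $b=2^j$ with $0\le j<J$, split $(3\ell b,6\ell b]$ into $\ell$ blocks $(t,t+3b]$. To each of these $M$ blocks attach the variable
$$\Lambda=b^{-\beta-1}\sum_{k=t+1}^{t+b}\nabla_b^{\nu+1}D_k,\qquad \nabla_bD_k=D_{k+b}-D_k.$$
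The summand equals $\sum_{i=k+1}^{k+b}\zeta_i$ if $\nu=0$, and $\sum_{i=k+1}^{k+b}\sum_{l=i+1}^{i+b}\zeta_l$ if $\nu=1$. So $\Lambda$ is a linear combination of the $\zeta_i$ in its own block, and the $M$ variables $\Lambda$ are independent.

The coefficients of $\Lambda$ sum to $\sqrt b$, whence $\operatorname{Var}\Lambda\ge2/3$ by the Cauchy–Schwarz inequality. Its density is log-concave. A log-concave density on the line is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Each $\Lambda$ therefore has density at most two.

Within a block, $k\le6\ell b$ and $|\Lambda|\le2b^{-\beta-1}\sum_{t<k\le t+3b}|D_k|$. Hence (13) implies
$$\sum|\Lambda|\le2(6\ell)^{\beta+1}\omega\le180c_0M.$$
By the volume formula for an $\ell_1$ ball, this has probability at most
$$2^M\frac{(360c_0M)^M}{M!}\le(720ec_0)^M.$$
Choosing $c_0$ so that $720ec_0=e^{-192}$ makes the bound at most $n^{-2}$. ∎

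**Proof of Theorem 3.3(b).** Consider the event that $X$ lies in $\mathcal A$ and is comparable to no sample point in $\mathcal A$. By Proposition C.4, its probability is at least $\mu(\mathcal A)-C/n$. This is at least $c\rho(n,d)$ for $n\ge n_0$, since $\rho(n,d)\ge L^{-3/2}$. The same bound holds for each sample point relative to the others. The sample points with this property form an antichain, so $2R_n\ge w_n\ge c\rho(n,d)$.

For the risk, we use a three-level function, as in the antichain constructions of Han et al. (2019). Let $Y$ be Bernoulli with success probability $0$, $1/4$ or $1$, according as $Q(X)$ lies below, in or above $\mathcal I$. The sample points below $\mathcal I$ form a lower set with zero responses, so their fitted success probabilities are zero. Likewise, those above $\mathcal I$ have fitted value one.

On the event just considered, all predecessors of $X$ in the sample lie below $\mathcal I$, and all successors lie above it. The envelopes at $y=0$ are then zero and one. Their midpoint has error $1/4$, and so $\mathcal R_n\ge c\rho(n,d)$. ∎

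### C.3 Proof of Theorem 3.4

Since $R_n\le1$, we may assume that $\rho(n,d)<1$ and that $n$ is large in terms of $\lambda$ and $p$. Then $d\le L\exp(L^{3/4})$. With $\tau=1/(dL^2)$, the family $\mathcal G$ therefore has a $\tau$-net $G_1,\dots,G_K$ with $K\le n^{1/4}$.

Replace $G$ by a nearest element of the net. The new ensemble can be coupled to agree with the old one with probability at least $1-d\tau$. This changes $R_n$ by at most $d\tau=L^{-2}$.

The new ensemble has the form $(G_j^{-1}(\upsilon_1),\dots,G_j^{-1}(\upsilon_d))$, with a random index $j$ and an independent uniform vector $\upsilon$. For each $j$, this map of $\upsilon$ preserves $\preceq_{\rm st}$, because $G_j^{-1}$ is increasing. If $G_j^{-1}$ is convex, it also preserves $\preceq_{\rm icx}$. Indeed, that order is equivalent to $\sum_i\phi(x_i)\le\sum_i\phi(x_i')$ for all increasing convex $\phi$ (Henzi et al., 2021, Section 3.3), and such functions are closed under composition. In both cases, preimages of upper sets are upper sets.

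Partition the range of $(j,\upsilon)$ by the value of $j$ and the cell of $\upsilon$ in (12). There are at most $n^{3/4}$ cells, and Lemma C.1 gives
$$R_n\le L^{-2}+C\rho(n,d)+2n^{-1/8}\le C\rho(n,d).$$
Under (2), both $\rho(n,d)$ and $\rho(\lceil n^{1/3}\rceil,d)$ tend to zero. Theorem 2.2(b) yields consistency in the bulk.

If (2) fails, there is a subsequence along which $d\ge\log n$ and $\rho(n,d)$ is bounded away from zero. For the uniform design, Theorem 3.3(b) shows that $R_n\not\to0$. By Theorem 2.2(c), IDR is then not consistent in the bulk. ∎
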